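# Undecidability of optimal delay selection and delay identifiability for polynomial multistage systems

Claude

*Autonomous unpublished manuscript*

**Abstract** In this paper, we ask whether an algorithm can determine which time-delays minimize a given cost, and whether the output of a system determines its delays. We consider polynomial systems with rational data and a known initial function, in which every feedback loop passes through a delay. We first show that such a system with one constant delay can simulate any counter machine exactly, for every positive value of the delay. Consequently, if the delay may be arbitrarily small, then its optimality for a least-squares cost is undecidable on a fixed finite horizon, and an optimal system parameter cannot even be approximated. Identifiability of one delay is also undecidable. This holds for two-stage systems on a finite horizon when the delay may be arbitrarily small, and for single-stage systems on an infinite horizon when the delay lies in $[1,2]$. Optimality remains undecidable for linear dynamics and a linear cost if there are 19 delays that may vanish. Finally, we give an exact procedure for both problems when the horizon is finite and the delays are bounded away from zero.

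**Keywords** Time-delay system · Multistage system · Optimal parameter selection · Identifiability · Undecidability

## 1 Introduction

A *delay selection problem* asks for the time-delays, and possibly other parameters, that minimize a cost depending on the state of a dynamic system. Its main use is to fit a model to measurements. The fitted values are meaningful only if the model is *identifiable*, meaning that different values produce different outputs.

Liu, Loxton and Teo [1] formulated delay selection for nonlinear multistage systems, building on the single-stage work in [2–4]. They derived the gradient of the cost and used it in a local optimization method. Kunisch and Tröltzsch [5] later obtained second-order conditions for a related problem. Both formulations allow a delay to range down to zero. These results are local. They do not tell us whether a computed delay is globally optimal, or whether the data determine it.

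For single-stage polynomial systems without delays, identifiability is well understood. It can be decided by differential algebra [6,7], or by following a chain of polynomial ideals until it stabilizes [8]. Moreover, $2r+1$ generic samples suffice for $r$ identifiable parameters [9]. Much work has gone into a corresponding theory for delay systems. There are criteria for linear systems [10], algebraic criteria for nonlinear systems [11,12], tests based on Volterra kernels [13], and an effective elimination theorem for differential-difference equations [14]. To our knowledge, it has remained open whether a complete test exists for nonlinear systems with a prescribed initial function.

Known undecidability results do not answer these questions. Polynomial ordinary differential equations can simulate Turing machines over an unbounded time interval [15], and a recent simulation of counter machines shows that positivity is undecidable for polynomial maps [16]. In both settings, however, one can still decide whether an output vanishes identically [8,17], which is the question underlying identifiability. The closest negative result is that of Pogudin, Scanlon and Wibmer [18]. It concerns vanishing on all sequence solutions of an implicit difference system, whereas we consider one explicit initial value problem. Undecidability on a bounded horizon is known for hybrid automata [19], where guards and resets provide the branching. Our systems have neither.

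In this paper, we prove that both questions are undecidable for polynomial systems with a single constant delay and zero initial function. Our results are as follows.

- If the delay ranges over $[0,1/3]$, then no algorithm decides whether a given delay minimizes a least-squares cost with one sample. With one additional parameter in $[-1,1]$, no algorithm locates an optimal parameter with error less than 1 (Theorem 2).
- Identifiability of a delay in $[1,2]$ from the output on $[0,\infty)$ is undecidable, and the number of samples required has no computable bound. With two stages, identifiability of a delay in $[0,1/3]$ is undecidable on a finite horizon (Theorem 3).
- With 19 delays in $[0,1/3]$ and a polynomial initial function, optimality is undecidable even for linear time-invariant dynamics and a linear cost (Theorem 4).

In all these systems, every feedback loop passes through a delay. For this class, both problems become decidable when the horizon is finite and all delays have positive lower bounds (Theorem 5). Theorems 2 and 3 show that neither condition can be omitted.

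The main step is an exact simulation of counter machines (Theorem 1). It needs a signal that is nonzero when a counter is zero, and exactly zero otherwise. No polynomial in the counter value has this property. We therefore store a counter as the *number of vanishing moments of a pulse*, so that the zero test becomes a single integration.

## 2 Problem formulation

We use the model of [1], with $N$ stages and $m$ time-delays:

$$\dot x(t)=f^i(t,x(t),\tilde x(t),\zeta),\quad t\in(t_{i-1},t_i),\quad i=1,\dots,N,\qquad x(t)=\phi(t),\quad t\le 0. \tag{1}$$

Here, the state $x(t)\in\mathbb R^n$ is continuous in $t$, the delayed state is $\tilde x(t)=(x(t-\alpha_1),\dots,x(t-\alpha_m))$, and $0=t_0<\dots<t_N=T$. The delay vector $\alpha$ lies in $\mathcal D=\prod_j[a_j,b_j]$, where $0\le a_j\le b_j$. The parameter vector $\zeta$ lies in a compact box $\mathcal Z\subset\mathbb R^v$, and is omitted when $v=0$. Given times $0<\tau_1<\dots<\tau_d<T$, the cost is

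$$J(\alpha,\zeta)=\Phi\big(x(\tau_1|\alpha,\zeta),\dots,x(\tau_d|\alpha,\zeta)\big).$$

All instances in this paper satisfy the following conditions.

**Assumption 1.** *The functions $f^i$, $\phi$ and $\Phi$ are polynomials with rational coefficients. The switching times, the times $\tau_l$, and the bounds defining $\mathcal D$ and $\mathcal Z$ are rational.*

**Assumption 2.** *The state components can be ordered so that the $\ell$th component of each $f^i$ depends on the undelayed state only through $x_1(t),\dots,x_{\ell-1}(t)$.*

**Assumption 3.** *If some $a_j$ is zero, then the solution exists on $[0,T]$ for every feasible pair, and a uniform bound for it is supplied.*

Assumption 2 says that every feedback loop passes through a delay. When the delays are positive, it gives a unique global solution by successive integrations. Under Assumption 3, the functions $f^i$ can be cut off outside a large ball without changing any solution, so the linear growth condition of [1] can also be met.

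**Problem (P).** *Find a global minimizer of $J$ on $\mathcal D\times\mathcal Z$, or decide whether a given rational pair is one.*

**Problem (I).** *Given a state component $y$, called the output, decide whether distinct feasible pairs always give distinct functions $y(\cdot|\alpha,\zeta)$ on $[0,T]$.*

In Problem (I), we also allow the interval $[0,\infty)$ when all $a_j$ are positive.

*Remark 1* Problem (I) is decidable for every single-stage polynomial system without delays. Take two copies of the system, with parameters $\zeta$ and $\zeta'$. Their outputs coincide exactly when all Lie derivatives of the output difference vanish at the initial point. The ideals generated by successive Lie derivatives form an ascending chain, which is constant from its first repetition onward [8]. Thus, a computable finite list of polynomial equations in $(\zeta,\zeta')$ describes the indistinguishable pairs, and real quantifier elimination completes the test.

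## 3 Decidability of Problems (P) and (I)

### 3.1 Exact simulation: Counter machines as systems with one time-delay

A *counter machine* has $r$ counters with values in $\mathbb N=\{0,1,\dots\}$ and a finite set $\mathcal Q$ of locations. Each non-halting location carries one of two instructions:

- increment counter $i$ and move to a given location;
- if counter $i$ is zero, move to one given location, and otherwise decrement it and move to another.

There are therefore three types of *transition*: increment, zero and decrement. A transition $e$ has a source $q(e)$, a target $q'(e)$, and a vector of counter changes $\delta(e)\in\{-1,0,1\}^r$. No transition leaves a halting location.

The machine starts at $q_0$ with all counters zero. We write $q_k$ for its location after $k$ steps and $\gamma_{i,k}$ for the value of counter $i$. Its halting time is $K\in\mathbb N\cup\{\infty\}$. We use three classical facts [20,21].

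**(F1)** It is undecidable whether $K<\infty$, even for machines with exactly one halting location.

**(F2)** For machines with two halting locations $h_+$ and $h_-$, no algorithm terminates on every machine and returns the correct sign for every machine that halts.

**(F3)** There is a machine with a location $q^\sharp\ne q_0$ such that the values of counter 1 at its visits to $q^\sharp$ form an undecidable set $E\subset\mathbb N$.

For $\alpha>0$ and $j\ge1$, define the pulse

$$\omega_j(u)=\frac{(\alpha^2/4-u^2)_+^{\,j}}{2^j\,j!},\qquad u\in\mathbb R,$$

where $s_+=\max\{s,0\}$. This function is even, of class $C^{j-1}$, and positive exactly on $(-\alpha/2,\alpha/2)$. Let $D=d/du$. By Rodrigues' formula, the derivatives of $\omega_j$ are weighted Gegenbauer polynomials [22]. We need only the following two elementary properties, the first of which is the zero test.

**Lemma 1** *If $1\le c\le j-1$, then $\int_{\mathbb R}D^c\omega_j\,du=0$. On the other hand, $\int_{\mathbb R}\omega_j\,du$ is a positive rational multiple of $\alpha^{2j+1}$.*

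*Proof* The first integrand is the derivative of a compactly supported $C^1$ function. For the second integral, substitute $u=\alpha s$. ∎

For $X=(X_0,X_1,X_2,X_3)$, define three polynomials $R_p(A,U,H;X)$, each linear in $X$:

$$
\begin{aligned}
R_1&=-UX_3-HX_2,\\
R_2&=U^2X_3+(2H+A)UX_2+(H^2-A^2)X_1,\\
R_3&=-U^3X_3-3(H+A)U^2X_2-3(H^2+HA-A^2)UX_1-H(H^2-4A^2)X_0.
\end{aligned}
$$

**Lemma 2** *Let $c\ge0$, $j\ge c+4$, and $X_\ell=D^{c+\ell}\omega_j(u)$ for $\ell=0,\dots,3$. Then for every real $A$,*

$$R_p\big(A,Au,(c+3)A;X\big)=A^p\,D^{c+3+p}\omega_{j+p}(u),\qquad p=1,2,3. \tag{2}$$

*Proof* Since $R_p$ is homogeneous of degree $p$ in $(A,U,H)$, we may take $A=1$. We have $D\omega_{j+1}=-u\omega_j$. Hence, by Leibniz's rule,

$$D^{h+1}\omega_{j+1}=-uD^h\omega_j-hD^{h-1}\omega_j,\qquad 1\le h\le j-1. \tag{3}$$

Apply (3) with $(h+1,j+1)$, and then apply it again to both resulting terms. For $2\le h\le j-1$, this gives

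$$D^{h+2}\omega_{j+2}=u^2D^h\omega_j+(2h+1)uD^{h-1}\omega_j+(h^2-1)D^{h-2}\omega_j. \tag{4}$$

Next, apply (3) with $(h+2,j+2)$, and substitute (4) with $h$ and with $h-1$. For $3\le h\le j-1$, we obtain

$$
\begin{aligned}
D^{h+3}\omega_{j+3}={}&-u^3D^h\omega_j-3(h+1)u^2D^{h-1}\omega_j\\
&-3(h^2+h-1)uD^{h-2}\omega_j-h(h^2-4)D^{h-3}\omega_j.
\end{aligned}
$$

Setting $h=c+3$ in these three identities proves (2). ∎

We now construct a system from a given machine. All its variables vanish for $t\le0$, and a tilde denotes evaluation at $t-\alpha$.

A *register* with input $I$ consists of ten state variables satisfying

$$\dot V_4=I,\qquad \dot V_\ell=V_{\ell+1},\quad \dot W_\ell=\tilde V_{\ell+1}\quad(\ell=0,\dots,3),\qquad \dot M=V_0-\tilde W_0. \tag{5}$$

These equations give

$$V_\ell=V_0^{(\ell)},\qquad W_\ell(t)=V_\ell(t-\alpha),\qquad M(t)=\int_{t-2\alpha}^tV_0(s)\,ds. \tag{6}$$

We write $W=(W_0,\dots,W_3)$. Each location $q$ has one register, marked by the superscript $q$. Each counter $i$ has a *value register* and a *test register*, marked by $\mathrm{val},i$ and $\mathrm{test},i$. The superscript $*$ denotes the sum over all location registers.

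There are three further state variables:

$$\dot\xi=1,\qquad \dot\eta=2\tilde\xi,\qquad \dot\mu=\xi V_0^*-(2\tilde\xi-\xi)\tilde W_0^*. \tag{7}$$

Thus, $\xi(t)=t_+$ and $\eta(t)=(t-\alpha)_+^2$. For $t\ge\alpha$, we have $\xi-\tilde\xi=\alpha$ and $2\tilde\xi-\xi=t-2\alpha$. Since $\tilde W_0^*$ vanishes for $t\le\alpha$, it follows that

$$\mu(t)=\int_{t-2\alpha}^t sV_0^*(s)\,ds. \tag{8}$$

To create the first pulse, let $S$ be the homogeneous polynomial of degree 5 defined by

$$\frac{D^5\big[(\alpha^2/4-u^2)^7\big]}{2^7\,7!}=(\alpha^2/4-u^2)^2S(u,\alpha),$$

and put

$$\sigma=\eta\,\big[(2\tilde\xi-\xi)^2-\tilde\eta\big]\;S\Big(\frac{3\tilde\xi-\xi}{2},\,\xi-\tilde\xi\Big).$$

The factor in front of $S$ equals $(t-\alpha)^2(t-2\alpha)^2$ on $[\alpha,2\alpha]$ and vanishes elsewhere. Therefore, for $\alpha>0$,

$$\sigma(t)=(D^5\omega_7)(t-3\alpha/2). \tag{9}$$

Next, define

$$A=\tilde M^*,\qquad C_i=\tilde M^{\mathrm{val},i},\qquad Z_i=\tilde M^{\mathrm{test},i},\qquad U=(2\tilde\xi-\xi)A-\tilde\mu.$$

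A transition $e$ that acts on or tests counter $i$ receives the weight

$$\pi_e=\begin{cases}\tilde M^{q(e)},&\text{if $e$ is an increment transition},\\ \tilde M^{q(e)}Z_i,&\text{if $e$ is a zero transition},\\ \tilde M^{q(e)}C_i,&\text{if $e$ is a decrement transition}.\end{cases}$$

The register inputs are

$$I^q=\kappa\Big[\mathbf 1_{\{q=q_0\}}\sigma+\sum_{e:\,q'(e)=q}\pi_eR_2(A,U,3A;\tilde W^*)\Big], \tag{10}$$

$$I^{\mathrm{val},i}=\kappa\sum_e\pi_eR_2\big(A,U,3A;\tilde W^{\mathrm{val},i}+\delta_i(e)\tilde W^*\big), \tag{11}$$

$$I^{\mathrm{test},i}=\kappa\Big[\sigma+\sum_e\pi_eR_{2+\delta_i(e)}\big(A,U,C_i+3A;\tilde W^{\mathrm{test},i}\big)\Big]. \tag{12}$$

To fix $\kappa$, compute a rational number $B\ge1$ bounding the absolute values of all the polynomials $I/\kappa$ when their arguments lie in $[-4,4]$. Then set $\kappa=1/(256\,|\mathcal Q|\,B)$.

Equations (5), (7) and (10)–(12) form an autonomous system

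$$\dot x(t)=F(x(t),x(t-\alpha)),\quad t>0,\qquad x(t)=0,\quad t\le0. \tag{13}$$

The polynomial $F$ has rational coefficients and degree at most 9. It is computable from the machine and does not depend on $\alpha$. The only undelayed variables in the inputs are $\xi$ and $\eta$. Hence, Assumption 2 holds if we list $\xi$ and $\eta$ first, then $V_4,\dots,V_0$ for each register, and then the remaining variables.

Step $k$ of the machine will occupy the interval

$$\Pi_k=[(2k+1)\alpha,(2k+2)\alpha],\qquad\text{with midpoint }s_k=(2k+\tfrac32)\alpha.$$

By a *positive monomial* we mean a function $\alpha\mapsto C\alpha^p$, where $C>0$ is rational and $p\in\mathbb N$.

**Theorem 1** *There are positive monomials $\lambda_k$ and $\lambda_{i,k}$, indexed by the integers $0\le k\le K$, with the following property. Put $g_k=\lambda_k\omega_{2k+7}$. For every $\alpha>0$, the solution of (13) satisfies*

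$$
\begin{aligned}
V_0^q(t)&=\sum_{k:\,q_k=q}g_k(t-s_k),\\
V_0^{\mathrm{val},i}(t)&=\sum_k\gamma_{i,k}\,g_k(t-s_k),\\
V_0^{\mathrm{test},i}(t)&=\sum_k\lambda_{i,k}\,\big(D^{\gamma_{i,k}}\omega_{2k+7+\gamma_{i,k}}\big)(t-s_k).
\end{aligned}\tag{14}
$$

*For $\alpha=0$, all register variables vanish. For every $\alpha\ge0$ and $t\in[0,2]$, all state components lie in $[-4,4]$, and $0\le V_0^*(t)\le1/8$.*

*Proof* We first define the monomials. Set $\lambda_0=\lambda_{i,0}=\kappa$. Once step $k$ has been defined, let

$$A_k=\int_{\mathbb R}g_k\,du,\qquad Z_{i,k}=\lambda_{i,k}\int_{\mathbb R}D^{\gamma_{i,k}}\omega_{2k+7+\gamma_{i,k}}\,du.$$

By Lemma 1, $A_k$ is a positive monomial. So is $Z_{i,k}$ when $\gamma_{i,k}=0$, while $Z_{i,k}=0$ when $\gamma_{i,k}>0$.

If $k<K$, let $e_k$ be the transition that the machine takes next, and let $i_0$ be its counter. Define $\Theta_k$ to be $A_k$, $A_kZ_{i_0,k}$ or $\gamma_{i_0,k}A_k^2$, according as $e_k$ is an increment, zero or decrement transition. In each case, $\Theta_k$ is a positive monomial. Put

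$$\lambda_{k+1}=\kappa\Theta_kA_k^2\lambda_k,\qquad \lambda_{i,k+1}=\kappa\Theta_kA_k^{2+\delta_i(e_k)}\lambda_{i,k}. \tag{15}$$

Now fix $\alpha>0$. Define the functions $V_0$ by (14), and the other variables by (6) and (8), with $\xi$ and $\eta$ as above. The sums in (14) are locally finite and of class $C^6$. All equations in (5) and (7) then hold, except possibly $\dot V_4=I$. By uniqueness, it suffices to verify that $V_0^{(5)}=I$ for each register.

Suppose first that $t$ lies in none of the intervals $\Pi_{k+1}$ with $0\le k\le K$. Then every $\tilde W$ vanishes at $t$, so only the terms containing $\sigma$ remain in (10)–(12). By (9), these are exactly the fifth derivatives of the terms with $k=0$ in (14). The other terms of (14) vanish near $t$.

Suppose next that $t\in\Pi_{k+1}$ with $0\le k\le K$, and write $u=t-s_{k+1}$. Here $\sigma=0$. The interval $[t-3\alpha,t-\alpha]$ contains $\Pi_k$ and meets the interior of no other $\Pi_j$. Hence, (6), (8) and the evenness of $g_k$ give

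$$\tilde M^q=\mathbf 1_{\{q=q_k\}}A_k,\qquad A=A_k,\qquad C_i=\gamma_{i,k}A_k,\qquad Z_i=Z_{i,k},\qquad \tilde\mu=s_kA_k.$$

In particular, $U=(t-2\alpha-s_k)A_k=A_ku$. Moreover, in each register, $\tilde W_\ell(t)$ is the $\ell$th derivative of its $k$th pulse, evaluated at $u$.

If $k=K$, then no transition leaves $q_k$. All weights $\pi_e$ vanish, and so do all inputs, as required.

If $k<K$, then $\pi_{e_k}=\Theta_k$ and every other weight is zero. Indeed, a transition with a different source has $\tilde M^{q(e)}=0$, and the branch not taken at $q_k$ has a vanishing factor $Z_i$ or $C_i$. By Lemma 2 with $c=0$ and (15),

$$\kappa\Theta_kR_2(A,U,3A;\tilde W^*)=\kappa\Theta_kA_k^2\lambda_kD^5\omega_{2k+9}(u)=D^5g_{k+1}(u).$$

Since $\tilde W^{\mathrm{val},i}=\gamma_{i,k}\tilde W^*$, equations (10) and (11) become

$$I^q=\mathbf 1_{\{q=q_{k+1}\}}D^5g_{k+1}(u),\qquad I^{\mathrm{val},i}=\gamma_{i,k+1}D^5g_{k+1}(u).$$

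For the test register, apply Lemma 2 with $c=\gamma_{i,k}$, $j=2k+7+c$ and $p=2+\delta_i(e_k)$. This gives

$$I^{\mathrm{test},i}=\lambda_{i,k+1}\,D^{5+\gamma_{i,k+1}}\omega_{2(k+1)+7+\gamma_{i,k+1}}(u).$$

These are the required fifth derivatives, so (14) holds.

For $\alpha=0$, take $\xi=t$, $\eta=t^2$, and all other variables zero. Then $\sigma=0$, and these functions solve (13).

It remains to prove the bounds. On $[0,2]$, we have $0\le\xi\le2$ and $0\le\eta\le4$. As long as the other variables stay in $[-1,1]$, every input satisfies $|I|\le\kappa B$. Integration then yields

$$|V_\ell|,\ |W_\ell|\le32\kappa B=\frac1{8|\mathcal Q|},\qquad |M|\le\frac14,\qquad|\mu|\le\frac12.$$

By continuity, these estimates hold throughout $[0,2]$. Nonnegativity of $V_0^*$ follows from (14). ∎

### 3.2 Undecidability: Optimal selection of one time-delay

The simulation takes time $2\alpha$ per instruction. Every finite computation therefore fits into $[0,1]$ once $\alpha$ is small enough.

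**Theorem 2** *Consider instances of Problem (P) with $N=m=d=1$, $\mathcal D=[0,1/3]$, $\tau_1=1$, $T=2$, $\phi=0$, and dynamics of degree at most 9. Let $y$ denote a state component.*

*(i) Let $v=0$ and $J(\alpha)=(y(1|\alpha)-1)^2$. For each fixed rational $\bar\alpha\in\mathcal D$, it is undecidable whether $\bar\alpha$ is a global minimizer. It is also undecidable whether $0$ is a local minimizer, and whether $J$ is constant.*

*(ii) Let $\mathcal Z=[-1,1]$ and $J(\alpha,\zeta)=(y(1|\alpha,\zeta)-1)^2$. No algorithm returns, for every instance, a rational $\hat\zeta$ such that $|\hat\zeta-\zeta^*|<1$ for some optimal pair $(\alpha^*,\zeta^*)$.*

*(iii) There is one fixed system with $v=0$, and a computable sequence of cubic polynomials $\Phi_p$, $p\in\mathbb N$, such that it is undecidable, given $p$, whether $\alpha=0$ is a global minimizer of $\Phi_p(x(1|\alpha))$.*

*Proof* (i) Take a machine with one halting location $h$, and append $\dot y=V_0^h$ to (13). By Theorem 1, Assumptions 1–3 hold and $0\le y\le1/4$ on $[0,2]$.

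If $K=\infty$, then $y\equiv0$ and $J\equiv1$. If $K<\infty$, then $V_0^h$ is a single positive pulse on $\Pi_K$ for each $\alpha>0$. Hence,

$$J(\alpha)<1\quad\text{if }0<\alpha<\frac1{2K+1},\qquad J(\alpha)=1\quad\text{otherwise}. \tag{16}$$

If $\bar\alpha>0$, let the machine begin by incrementing a spare counter often enough to ensure $(2K+1)\bar\alpha\ge1$. Each of the three properties in (i) is now equivalent to $K=\infty$, and (F1) applies.

(ii) Take a machine with halting locations $h_\pm$, and append $\dot y=\zeta(V_0^{h_+}-V_0^{h_-})$. If the machine halts at $h_\pm$, then $y(1|\alpha,\zeta)=\pm\zeta Y(\alpha)$, where $0\le Y\le1/4$ and $Y$ is not identically zero. Minimizing $J$ is the same as maximizing $y(1|\alpha,\zeta)$, so every optimal pair has $\zeta^*=\pm1$. The sign of $\hat\zeta$ would give an algorithm excluded by (F2).

(iii) Use the machine in (F3), and let

$$\Phi_p(x)=W_0^{q^\sharp}\big[2(M^{\mathrm{val},1}-pM^*)^2-(M^*)^2\big].$$

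The cost is zero at $\alpha=0$. For $\alpha>0$, the factor $W_0^{q^\sharp}(1)$ is nonzero exactly when $(2k+2)\alpha<1<(2k+3)\alpha$ for some $k$ with $q_k=q^\sharp$. In that case it is positive, and by (6) the bracket equals

$$A_k^2\big[2(\gamma_{1,k}-p)^2-1\big].$$

This is negative exactly when $\gamma_{1,k}=p$. Every $k\ge1$ corresponds to a nonempty interval of feasible delays. Thus, $0$ is a global minimizer if and only if $p\notin E$. ∎

*Remark 2* If the machine in part (i) halts, then $J(\alpha)=(1-A_K)^2$ for all small $\alpha>0$. Here $A_K$ is a positive monomial of degree at least $4K+15$. Hence, the order of the first nonzero derivative of $J$ at $0$ has no computable bound.

### 3.3 Undecidability: Identification of one time-delay

**Theorem 3** *Consider systems with $m=1$, $\phi=0$, and dynamics of degree at most 9.*

*(i) Problem (I) is undecidable for $N=1$, $v=0$ and $\mathcal D=[1,2]$, with the output observed on $[0,\infty)$. The same is true if the delay is known to be $1$ and the only unknown is a parameter $\zeta\in[1,2]$.*

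*(ii) Problem (I) is undecidable for $N=2$, $t_1=1$, $T=2$, $v=0$ and $\mathcal D=[0,1/3]$.*

*(iii) Let $N=1$, $v=0$ and $\mathcal D=[1,2]$. No algorithm assigns to every such system an integer $d$ with the following property: if finitely many output samples in $[0,\infty)$ suffice to distinguish all feasible delays, then $d$ suitably chosen samples suffice.*

*Proof* (i) Take a machine with one halting location $h$, and observe $y=V_0^h$. If $K=\infty$, then every delay gives the zero output. If $K<\infty$, then $y$ is positive exactly on the interior of $\Pi_K$, which determines $\alpha$. Thus, the delay is identifiable if and only if the machine halts.

For the second statement, append $\dot y=\zeta V_0^h$. This output is zero if $K=\infty$, and is eventually equal to $\zeta A_K$ otherwise. Both statements now follow from (F1).

(ii) Use (13) in both stages. Let $\dot y=0$ in stage 1 and $\dot y=V_0^*$ in stage 2. If $K<\infty$, then $y\equiv0$ for all $\alpha\le1/(2K+2)$, so the delay is not identifiable.

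Suppose that $K=\infty$ and $\alpha>0$. In $(1,2)$, the derivative $\dot y$ is positive exactly at the interior points of the intervals $\Pi_k$. Since $3\alpha\le1$, at least one of these intervals lies entirely in $[1,2]$. Therefore, $\alpha$ is the greatest length of a connected component of $\{t\in(1,2):\dot y(t)>0\}$. The value $\alpha=0$ is the only one giving $y\equiv0$. Hence, the delay is identifiable if and only if $K=\infty$.

(iii) Take $y=V_0^h$ again, and suppose that $K<\infty$. On $\Pi_K$, the function $y^{1/(2K+7)}$ is a quadratic polynomial in $t$ whose zeros are the endpoints of $\Pi_K$. Sample at all multiples of $1/4$ in $[0,4K+4]$. At least three samples are positive. If two delays give the same samples, then their quadratics agree at three points, and so the delays are equal. Thus, finitely many samples suffice.

Conversely, suppose that $d$ sample times distinguish all delays in $[1,2]$. Then every delay, with at most one exception, gives a nonzero sample. A sample at time $\tau$ is nonzero only if

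$$\frac{\tau}{2K+2}<\alpha<\frac{\tau}{2K+1}.$$

This interval has measure at most $1/(2K+1)$ with respect to $d\alpha/\alpha$. Consequently, $d\ge(2K+1)\ln2$. An algorithm as in (iii) would bound every finite halting time, contradicting (F1). ∎

In parts (i) and (ii), each instance is either globally identifiable or has a whole interval of indistinguishable values. The conclusions therefore also hold for local identifiability, and for identifiability outside a set of measure zero.

*Remark 3* Consider single-stage systems satisfying Assumption 2, with $\alpha=1$, $\phi=0$, dimension $n$ and degree at most 9. On each interval $[k,k+1]$, the output is a polynomial whose coefficients are polynomials in the coefficients of $f^1$. By Hilbert's basis theorem, there is an integer $H(n)$ such that every output vanishing on $[0,H(n)]$ vanishes forever. Thus, a finite test horizon exists, but Theorem 1 and (F1) show that no computable function bounds it.

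### 3.4 Undecidability: Linear systems with several time-delays

In Problem (P), nonlinearity can be exchanged for additional delays. We use Matiyasevich's nine unknowns theorem [23]: it is undecidable whether a given polynomial $Q\in\mathbb Z[k_1,\dots,k_9]$ has a zero in $\mathbb N^9$. Representing the values of a polynomial as the coefficients of a rational series is a classical device [24]. Here, the choice of delays isolates an individual coefficient.

**Theorem 4** *Let $N=d=1$, $v=0$, $\tau_1=1$, $T=2$ and $\mathcal D=[0,1/3]^{19}$. It is undecidable whether $\alpha=0$ is a global minimizer in Problem (P), even if the dynamics are linear and time-invariant, $\Phi$ is linear, and $\phi$ has degree at most 2.*

*Proof* Label the delays $\alpha_0$ and $\alpha_j,\alpha_j'$ for $j=1,\dots,9$. Introduce states $\rho_0=1$, $\rho_1=t$ and $\rho_2=t^2$, using these polynomials as initial functions and the equations $\dot\rho_0=0$, $\dot\rho_1=\rho_0$, $\dot\rho_2=2\rho_1$. All further states vanish for $t\le0$. Let

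$$
\begin{aligned}
\dot z(t)&=\rho_1(t)-\rho_1(t-\alpha_0),\qquad \dot\chi(t)=2\rho_1(t),\\
\dot w(t)&=\rho_2(t-\alpha_0)+2\rho_2(t)-2z(t)-3\chi(t-\alpha_0)-2z(t-\alpha_0).
\end{aligned}
$$

Then $z=\alpha_0t_+$ and $\chi=t_+^2$. Hence, $\dot w=3t^2-4\alpha_0t+\alpha_0^2$ on $(0,\alpha_0)$, and $\dot w=0$ afterwards. Thus, $w=t_+(\alpha_0-t)_+^2$.

For continuous functions $g$ on $(-\infty,2]$ that vanish for $t\le0$, define

$$(B_jg)(t)=\int_0^t\big[g(s-\alpha_j)-g(s-\alpha_j')\big]ds=\int_{\alpha_j}^{\alpha_j'}g(t-s)\,ds,\qquad G_j=B_j^2.$$

The operator $G_j$ is convolution with a nonnegative kernel, which is positive exactly between $2\alpha_j$ and $2\alpha_j'$. These operators commute, and their norms with respect to the supremum norm are at most $1/9$.

Suppose that $g$ is a linear combination of states with zero initial functions. Then $G_jg$ can be realized by adding two states. So can $(1-G_j)^{-1}g$. Indeed, add states satisfying $p_1=B_j(g+p_2)$ and $p_2=B_jp_1$, and take $g+p_2$. After differentiation, all these equations are linear and time-invariant, with only delayed states on the right-hand side.

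Given $Q$, compute the finitely many nonzero rational coefficients $c_\nu$ in the expansion

$$Q(k)^2-1=\sum_\nu c_\nu\prod_{j=1}^9\binom{k_j+\nu_j}{\nu_j}.$$

By the preceding paragraph, we can realize the following function as a linear combination of states:

$$y=\sum_\nu c_\nu\prod_{j=1}^9(1-G_j)^{-\nu_j-1}G_1^2w=\sum_{k\in\mathbb N^9}\big(Q(k)^2-1\big)\,G^{\hat k}w. \tag{17}$$

Here, $\hat k=k+(2,0,\dots,0)$ and $G^{\hat k}=\prod_jG_j^{\hat k_j}$. The second equality follows from the binomial series, which converges absolutely in operator norm.

Set $J(\alpha)=y(1|\alpha)$, so that $J(0)=0$. Assumptions 1 and 2 hold by construction, and Gronwall's inequality supplies the bound in Assumption 3. If $Q$ has no zero in $\mathbb N^9$, then every term in the last sum of (17) is nonnegative, and $0$ is optimal.

Suppose instead that $Q(k^*)=0$, and write $|k|=\sum_jk_j$. Choose $\theta_1,\dots,\theta_9\in(0,1/3)$, linearly independent over $\mathbb Q$, such that $2\hat k^*\cdot\theta=1$. This is possible by perturbing and rescaling the vector whose entries all equal $1/(2|\hat k^*|)\le1/4$. For small $\epsilon>0$, take

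$$\alpha_0=\epsilon,\qquad\alpha_j=\theta_j-\epsilon,\qquad\alpha_j'=\theta_j+\epsilon.$$

The function $G^{\hat k}w$ is positive on the interval

$$\big(2\hat k\cdot\theta-2|\hat k|\epsilon,\ \ 2\hat k\cdot\theta+2|\hat k|\epsilon+\epsilon\big)$$

and vanishes elsewhere. If $\epsilon\le\frac12\min_j\theta_j$, then this interval can contain $1$ only for the finitely many $k$ with $\hat k\cdot\theta<1$. By linear independence, only $k^*$ satisfies $2\hat k\cdot\theta=1$. Hence, for sufficiently small $\epsilon$,

$$J(\alpha)=-(G^{\hat k^*}w)(1)<0.$$

Thus, $0$ is optimal if and only if $Q$ has no zero in $\mathbb N^9$. ∎

### 3.5 A computational procedure for delays bounded away from zero

We now combine the method of steps with quantifier elimination.

**Theorem 5** *Suppose that Assumptions 1 and 2 hold, $T<\infty$, and $a:=\min_ja_j>0$. Then an optimal pair for Problem (P), with real algebraic coordinates, can be computed exactly. Global optimality and local optimality of a given rational pair are decidable, and so is Problem (I).*

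*Proof* Let $\mathcal P$ be the class of finite sums of functions $P(t,\alpha,\zeta)\mathbf 1_\Omega(t,\alpha)$. Here, $P$ is a rational polynomial, and $\Omega$ is defined by finitely many strict or weak affine inequalities with rational coefficients. This class is effectively closed under sums, products and the shifts $t\mapsto t-\alpha_j$.

It is also effectively closed under $g\mapsto\mathbf 1_{\{t>0\}}\int_0^tg\,ds$. For a single term, the domain of integration is empty or an interval. Its endpoints are a maximum and a minimum of finitely many affine functions of $(t,\alpha)$. Partition the $(t,\alpha)$-space according to the order of these functions and the inequalities not involving $s$. On each part, the integral is a rational polynomial.

Define $x^{(0)}(t)=\phi(\min\{t,0\})$ and

$$x^{(\nu+1)}(t)=x^{(0)}(t)+\mathbf 1_{\{t>0\}}\int_0^t\sum_{i=1}^N\mathbf 1_{(t_{i-1},t_i]}(s)\,f^i\big(s,x^{(\nu)}(s),\tilde x^{(\nu)}(s),\zeta\big)\,ds. \tag{18}$$

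All components of these iterates belong to $\mathcal P$. We claim that, for $p\ge0$ and $1\le\ell\le n$,

$$x_\ell^{(\nu)}(t)=x_\ell(t)\qquad\text{whenever }\nu\ge pn+\ell\text{ and }t\le\min\{(p+1)a,T\}.$$

Use induction on $pn+\ell$. By Assumption 2, the $\ell$th integrand involves only earlier components at times up to $(p+1)a$, and arbitrary components at times up to $pa$. These values are already exact in iterate $\nu-1$, by the induction hypothesis or the initial condition. This proves the claim.

Hence, $x=x^{(n\lceil T/a\rceil)}$ on $[0,T]\times\mathcal D\times\mathcal Z$. The graphs of $x$ and $J$ therefore have computable semialgebraic descriptions. The iterates (18) are continuous in $(t,\alpha,\zeta)$, so $J$ attains its minimum.

Global optimality, local optimality and identifiability are now first-order statements over the ordered field of real numbers. Such statements are decidable, and a point with algebraic coordinates can be computed in any nonempty semialgebraic set defined over $\mathbb Q$ [25]. ∎

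The proof gives the following procedure.

**Step 1.** Perform $n\lceil T/a\rceil$ iterations of (18), keeping $t$, $\alpha$ and $\zeta$ symbolic.

**Step 2.** Substitute the resulting piecewise polynomial state into the cost, or into the condition for two outputs to coincide.

**Step 3.** Eliminate the quantifiers. If a minimizer is required, compute a point in the set of minimizers.

We make no claim that this procedure is efficient.

## 4 Examples

The following two examples can be evaluated in closed form using Theorem 1.

### 4.1 A machine that halts after three steps

Consider a machine that increments its only counter once, decrements it until it is zero, and then halts. Its successive counter values are $0,1,0,0$, and $K=3$. The test register carries positive multiples of

$$\omega_7,\qquad D\omega_{10},\qquad\omega_{11},\qquad\omega_{13}.$$

The second pulse has integral zero, so only the decrement transition is active at that step. The third has positive integral, while the value register has no pulse, so only the zero transition is active.

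By (16), the cost in Theorem 2(i) is less than $1$ on $(0,1/7)$ and equals $1$ on $[1/7,1/3]$. A gradient method started in $(1/7,1/3]$ stops immediately at a point that is not globally optimal.

### 4.2 A cost with infinitely many strict local minimizers

Consider a machine with one location, which increments a counter forever. Let $J(\alpha)=-V_0^{q_0}(1|\alpha)$ on $[0,1/3]$. For $k\ge1$ and $1/(2k+2)<\alpha<1/(2k+1)$, equation (14) gives

$$J(\alpha)=-\frac{\lambda_k(\alpha)}{2^{2k+7}(2k+7)!}\Big[\big(1-(2k+1)\alpha\big)\big((2k+2)\alpha-1\big)\Big]^{2k+7}.$$

Elsewhere, $J=0$. Since $\ln(-J)$ is strictly concave on each of these intervals, each contains exactly one strict local minimizer. These minimizers accumulate at zero. Thus, the semialgebraic structure used in Theorem 5 can be lost once the lower bound on the delay is removed.

## 5 Conclusions

In this paper, we showed that a polynomial system with one constant delay can simulate any counter machine exactly. As a result, optimal delay selection and delay identifiability are undecidable on a finite horizon when arbitrarily small delays are allowed. On an infinite horizon, identifiability is undecidable even for a delay bounded away from zero. For polynomial systems whose feedback loops all pass through delays, a finite horizon and positive lower bounds together restore decidability.

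The negative results concern exact optimality, exact identifiability and the location of minimizers. They do not prevent one from finding a pair whose cost is within a prescribed tolerance of the minimum. They also use a prescribed initial function, and so do not address identifiability for generic initial functions. We do not know whether Problem (P) is decidable for linear systems with a single delay.
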